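# On the Winners and Losers of Word-of-Mouth Sequential Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Word-of-Mouth (WoM) social learning, a chain of $m$ Kalman filters tracks a scalar, stable Gauss–Markov state, and every agent adopts the belief of the last one. Simulations have shown that, compared with keeping private priors, this helps some agents and hurts others. This paper asks how many are hurt, and by how much, in terms of steady-state posterior variance. When all links have the same noise variance, we prove that the losers form an initial segment of the chain, and we determine their number up to an absolute additive constant. It is about $\sqrt{3m}$ in the limit of small link noise, and it stays bounded when $m$ grows with the other parameters fixed. Their losses sum to at most an absolute constant times the noise variance of one link. For arbitrary link variances, the last agent always gains, and nobody loses as much as the variance of the noisiest link before her.

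## I. Introduction

Organizations and sensor networks often pass estimates up a hierarchy and send a single assessment back down. The lower levels then give up their own, better informed, beliefs. Before adopting such a protocol, one would like to know who pays for it.

Social learning [1] offers a setting in which this can be answered exactly. Da Col, Rojas and Krishnamurthy [2] introduced two ways of operating a chain of Kalman filters that tracks an autoregressive state. In the private-prior (PP) setup, each agent keeps her own belief. In the Word-of-Mouth (WoM) setup, everyone starts each round from the belief of the last agent. They proved that the PP variances converge, that the WoM recursion has a unique fixed point, and that it converges for two agents. From a three-agent simulation and an intuitive argument, they concluded that WoM helps agents near the end of the chain and hurts those near its start. Where the dividing line falls, and whether there is only one, was not addressed.

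The underlying mechanism goes back to Vives [3]: a confident agent reacts little to news, so her action reveals little. For a constant state, this makes WoM learning slow on chains [4] and on trees [5], and inflating the priors of upstream agents is a remedy on chains [4]. Those works study the learning rate of the last agent. Harmful public information [6] and externalities in tracking a changing state [7] have been studied in other models. To our knowledge, no agent-by-agent comparison of PP and WoM has been proved.

We compare the steady-state posterior variances in the scalar model of [2], and make three contributions.

- **Who loses.** The first agent always loses and the last always gains. With equal link noises there is a single dividing line. With unequal noises there may be several.
- **How many lose.** With equal link noises, we give the number of losers up to an absolute constant, for all parameter values. For fixed length $m$ and sufficiently small noise, agent $i$ loses if $i^2+3i<3m+1$ and gains if $i^2+3i>3m+1$. Thus only 53 agents out of 1000 lose.
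- **How much is at stake.** With equal link noises, every agent does better under WoM than her successor does under PP, and the total loss is bounded independently of $m$. In the small-noise limit the losses vanish, while the gains in long chains need not.

Section II recalls the two setups, and Section III contains the results and proofs. Examples are given in Section IV, and Section V lists open questions.

*Notation:* We write $z_+=\max\{z,0\}$, and $\log$ is the natural logarithm. Unless stated otherwise, the constants in $O(\cdot)$ are absolute, that is, independent of all model parameters.

## II. Problem Formulation

### A. Model and Agent Description

The state obeys $x_k=ax_{k-1}+w_k$, with Gaussian $x_0$, $w_k\sim\mathcal N(0,q)$, $q>0$ and $0<|a|<1$. (For $a=0$ the two setups coincide.) Put
$$b=a^2,\qquad K=\frac1{1-b},\qquad \Sigma=Kq,$$
so that $\Sigma$ is the stationary variance of the state.

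There are $m\ge2$ agents. The link entering agent $i$ adds independent white Gaussian noise of variance $s_i>0$, and we set $S_i=s_1+\dots+s_i$. Agent 1 measures $x_k$ through her link. Each agent performs a Kalman update, subtracts the contribution of her prior mean, and sends the remainder on. The receiver divides by the sender's Kalman gain.

Hence agent $i$ observes $x_k$ in an equivalent noise of some variance $r_i$. In a round with prior variances $p_1,\dots,p_m$, these variances and the gains $\alpha_i$ satisfy [2, Sec. II]
$$r_i=r_{i-1}+\frac{s_i}{\alpha_{i-1}^2},\qquad \alpha_i=\frac{p_i}{p_i+r_i},\qquad r_0=0,\quad\alpha_0=1. \tag{1}$$
The posterior variance of agent $i$ is $p_i(1-\alpha_i)=\alpha_ir_i$.

### B. Private-Prior Setup

Each agent predicts from her own posterior. By [2, Thm. 1], her posterior variance converges to a limit $P_i$, and the limits satisfy (1) with $p_i=q+bP_i$. From now on, $p_i,r_i,\alpha_i$ denote these limits. Define
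$$p(z)=q+bz,\qquad v(z)=p(z)-z=(1-b)(\Sigma-z).$$
With $P_0=0$, we have
$$\alpha_i=\frac{v(P_i)}{p(P_i)},\qquad r_i=\frac{P_i\,p(P_i)}{v(P_i)}=P_i+\kappa_i,\qquad \kappa_i:=\frac{P_i^2}{v(P_i)}. \tag{2}$$
In particular $P_i<\Sigma$. Since $r_i$ increases strictly with $i$, so do $P_i$, $p_i$ and $\kappa_i$.

### C. Word-of-Mouth Setup

Let $W_i(\pi)$ be the posterior variance of agent $i$ when all prior variances equal $\pi$, with $W_0(\pi)=0$. Under WoM, the public prior variance evolves by
$$T(\pi)=q+bW_m(\pi).$$
This map has a unique positive fixed point $\pi_*$ [2, Thm. 2]. We write $W_i=W_i(\pi_*)$. We also use $U_i=W_i(\Sigma)$, the variances in a chain without memory.

Agent $i$ **loses** if $W_i>P_i$ and **gains** if $W_i<P_i$. We denote the number of losers by $\ell$. Multiplying $q$ and all $s_i$ by one factor multiplies all steady-state variances by that factor, so we may normalize $\max_i s_i=1$ in proofs.

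## III. Analysis of Gains and Losses

### A. The Effect of One Link

We first express both setups as recursions along the chain. For $0\le z<\pi$ and $t\ge0$, let
$$F^\pi_t(z)=z+\frac{t(\pi-z)}{\pi-z+t}. \tag{3}$$
This function is increasing, concave and 1-Lipschitz in each of $z$ and $t$, with $\partial_zF_t^\pi=1-t^2/(\pi-z+t)^2$. In the coordinate $y=1/(\pi-z)$, it is the map $y\mapsto y+ty^2$.

**Lemma 1.** *For $i\ge1$, $W_i(\pi)=F^\pi_{s_i}(W_{i-1}(\pi))$ and $0<W_i'(\pi)<1$. Hence $T$ is a contraction, and the WoM variances converge for every $m$. Moreover, $q<\pi_*<\Sigma$, $U_i<\min\{S_i,\Sigma\}$, and*
$$0<U_i-W_i\le(K-1)(\Sigma-U_m). \tag{4}$$

*Proof.* Under a common prior $\pi$, the quantity $\pi-W_i(\pi)$ is $\pi$ times the gain of agent $i$. By (1), its reciprocal satisfies $y_i=y_{i-1}+s_iy_{i-1}^2$, which is the stated recursion. It also gives $U_i<\min\{S_i,\Sigma\}$.

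Thus $\pi-W_i(\pi)$ is obtained from $\pi$ by composing the maps $V\mapsto V^2/(V+s_j)$, whose slopes lie in $(0,1)$. So $0<W_i'<1$ and $0<T'<b$. From $0<W_m<\pi_*$ we get $q<\pi_*<\Sigma$. Finally,
$$0<U_i-W_i\le\Sigma-\pi_*=(K-1)(\pi_*-W_m)\le(K-1)(\Sigma-U_m),$$
because $\pi-W_m(\pi)$ is increasing. ∎

For PP, (1) and (2) give $P_i=G_{s_i}(P_{i-1})$. Here $G_s(z)$ is the unique $z'\in(z,\Sigma)$ with
$$\frac{z'p(z')}{v(z')}-\frac{zp(z)}{v(z)}=\frac{s\,p(z)^2}{v(z)^2}.$$

**Lemma 2.** *Let $0\le z<\Sigma$, and write $p=p(z)$, $v=v(z)$ and $g=G_s(z)-z$. Then*
$$\frac sg=1+\frac{s}{\Sigma-z}+b\,\frac{gv-z^2}{p^2}. \tag{5}$$
*If $z<\pi_*$ and $f=F_s^{\pi_*}(z)-z$, then*
$$g-f=\frac{b\,H_s(z)}{sp^2/(fg)+bv}, \tag{6}$$
*where*
$$H_s(z)=z^2-fv+\frac{s(\pi_*-W_m)p^2}{v(\pi_*-z)}. \tag{7}$$
*The function $H_s$ is strictly increasing on $[0,\pi_*)$, and it can also be written as*
$$H_s(z)=z^2+\frac{sz(p+v)}{v}+\frac{s^2v}{\pi_*-z+s}-\frac{s(W_m-z)p^2}{v(\pi_*-z)}. \tag{8}$$

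*Proof.* The left side of the equation defining $G_s$ equals
$$\frac{g\,[p^2+b(gv-z^2)]}{v\cdot v(z')}.$$
Since $v(z')/v=1-g/(\Sigma-z)$, we obtain (5).

By (3), $s/f=1+s/(\pi_*-z)$. Subtract (5) from this identity and use
$$\frac1{\pi_*-z}-\frac1{\Sigma-z}=\frac{b(\pi_*-W_m)}{v(\pi_*-z)}.$$
This gives (6) and (7). Monotonicity follows from (7), since $f$, $v$ and $\pi_*-z$ are positive and decreasing in $z$, while $p$ is increasing.

For (8), substitute $\pi_*-W_m=(\pi_*-z)-(W_m-z)$, and use $p-v=z$ and $s-f=s^2/(\pi_*-z+s)$. ∎

### B. Who Loses

The monotonicity of $H_s$ lets an advantage of WoM propagate along the chain.

**Lemma 3.** *Suppose that $P_n\ge W_n$. Suppose also that some $z_0\in[0,\pi_*)$ with $z_0\le P_n$ satisfies $H_{s_j}(z_0)>0$ for all $j>n$. Then every agent $j>n$ gains.*

*Proof.* Assume inductively that $P_{j-1}\ge W_{j-1}$. If $P_{j-1}\ge\pi_*$, then $P_j>\pi_*>W_j$. Otherwise $H_{s_j}(P_{j-1})>0$, and (6) gives $P_j>F^{\pi_*}_{s_j}(P_{j-1})\ge W_j$. ∎

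The first assertion below makes the intuitive argument of [2, Sec. IV-C] rigorous.

**Theorem 1.** *For arbitrary link variances, agent 1 loses and agent $m$ gains. If all $s_i$ are equal, the losers are exactly the agents $1,\dots,\ell$, and every agent after $\ell+1$ gains.*

*Proof.* Replace all PP priors by the largest one, $p_m$. By induction in (1), the gains of agents $1,\dots,m-1$ increase strictly, so the last equivalent noise variance decreases strictly. Hence $W_m(p_m)<P_m$, that is, $T(p_m)<p_m$. Since $\pi-T(\pi)$ is increasing, $\pi_*<p_m$, and so $W_m<P_m$.

Similarly, $W_m(p_1)>W_1(p_1)=P_1$ gives $\pi_*>p_1$, and so $W_1>P_1$.

Now let all $s_i=s$, and let $n\ge2$ be the first agent who does not lose. Then $P_{n-1}<W_{n-1}<\pi_*$ and
$$G_s(P_{n-1})=P_n\ge W_n>F_s^{\pi_*}(P_{n-1}).$$
Thus $H_s(P_{n-1})>0$, and Lemma 3 applies. ∎

### C. How Much an Agent Can Lose

We view the PP chain as a memoryless chain with modified links. Put $\Delta_j=P_j-P_{j-1}$, and define $t_j>0$ by
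$$\frac1{t_j}=\frac1{\Delta_j}-\frac1{\Sigma-P_{j-1}}.$$
Then $P_j=F^\Sigma_{t_j}(P_{j-1})$. The next lemma shows that, over the whole chain, private memory saves less noise than a single link contains.

**Lemma 4.** *For every $i\ge1$, $\ \sum_{j\le i}(s_j-t_j)_+<b\max_{j\le i}s_j$.*

*Proof.* Write $p=p(P_{j-1})$ and $v=v(P_{j-1})$. By (5),
$$d_j:=s_j-t_j=\frac{b\,t_jv\,(\Delta_j-\kappa_{j-1})}{p^2}.$$
So $d_j>0$ exactly when $\Delta_j>\kappa_{j-1}$, which holds for $j=1$.

Since $v\le p$ and $t_j-\Delta_j=(1-b)t_j\Delta_j/v$, we have $(1-b)d_j\le b(t_j-\Delta_j)$. Equivalently,
$$d_j\le b(s_j-\Delta_j).$$
Also $s_j-\Delta_j\le r_j-r_{j-1}-\Delta_j=\kappa_j-\kappa_{j-1}$, and the right side is positive.

Let $n\le i$ be the last index with $d_n>0$. Summing gives
$$\sum_{j\le i}(d_j)_+\le b\kappa_{n-1}+b(s_n-\Delta_n)<bs_n. \qquad ∎$$

**Theorem 2.** *For arbitrary link variances and every agent $i$,*
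$$W_i-P_i<a^2\max_{j\le i}s_j.$$
*If all $s_i$ are equal, then*
$$W_i-P_i<U_i-P_i<a^2(U_i-U_{i-1}). \tag{9}$$
*In that case $W_i<P_{i+1}$ for all $i<m$, so WoM costs every agent less than one position in the chain.*

*Proof.* The monotonicity and Lipschitz properties of (3) give
$$(U_j-P_j)_+\le(U_{j-1}-P_{j-1})_++(s_j-t_j)_+.$$
The first claim follows from Lemma 4 and $W_i<U_i$.

Now let all $s_j=1$, and write $F_t=F_t^\Sigma$. For $t,u\in[0,1]$ with $c=t+u-1\ge0$, we claim that
$$F_t\circ F_u\ge F_1\circ F_c.$$
In the coordinate $y=1/(\Sigma-z)$, the two sides are
$$y+(t+u)y^2+2tu\,y^3+tu^2y^4\quad\text{and}\quad y+(t+u)y^2+2c\,y^3+c^2y^4.$$
The claim holds because $tu\ge c$ and $tu^2\ge(tu)^2\ge c^2$.

Let $\delta=\sum_{j\le i}(1-t_j)_+$, so that $\delta<b$. In $P_i=F_{t_i}\circ\dots\circ F_{t_1}(0)$, replace each $t_j$ by $\min\{t_j,1\}$. Then apply the claim repeatedly, starting from the outermost pair. This yields
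$$P_i\ge\psi(1-\delta),\qquad\text{where }\psi(c)=F_1^{\circ(i-1)}(F_c(0)).$$
The function $\psi$ is concave, with $\psi(0)=U_{i-1}$ and $\psi(1)=U_i$. Hence $P_i\ge U_i-\delta(U_i-U_{i-1})$, which proves (9). It follows that $P_{i+1}>U_i>W_i$. ∎

**Remark 1.** *These bounds are tight in a limit. Take all $s_i=1$, and let $m\to\infty$ and then $b\to1$. By (4) and (3), $W_i\to i$, while (2) becomes $qr_i=P_i(P_i+q)$, with $r_1=1$ and $r_2=1+1/P_1^2$. If now $q\to0$, then $P_1\sim\sqrt q$ and $P_2\to1$. So the losses of agents 1 and 2 both tend to 1, and $P_2-W_1\to0$.*

### D. How Many Agents Lose

Weak and strong link noise require different arguments. For weak noise, the relevant parameter is
$$\nu=\frac{qW_m}{\pi_*}<\min\{q,S_m\}.$$

**Lemma 5.** *There are absolute constants $q_0,C_1\ge1$ such that the following hold when $q\ge q_0$.*

*(a) If all $s_j\le1$, every agent with $S_i>\sqrt{3\nu}+C_1$ gains.*

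*(b) If all $s_j=1$, every agent with $i<\sqrt{3\nu}-C_1$ loses, and $\sum_i(W_i-P_i)_+=O(b)$.*

*Proof.* Let $q$ exceed a large absolute constant, and let $0\le z\le4\sqrt q$ and $0<s\le1$. In the notation of Lemma 2,
$$p,\,v=q\,(1+O(z/q)),\qquad \pi_*-z=\pi_*(1+O(z/q)),\qquad f=s\,(1+O(1/q)).$$
By (5), $s/g\ge1-16/q$, so $g\le2$. Inserting this in (5) gives $g=s(1+O(1/q))$. By induction, as long as $S_i\le3\sqrt q$, both $P_i$ and $W_i$ equal $S_i(1+O(1/q))$ and are at most $4\sqrt q$.

Since $\nu<q$, the last fraction in (8) equals $s\nu+O(z)$. Therefore
$$H_s(z)=z^2-s\nu+O(z+1). \tag{10}$$
This quantity is $O(q)$, and the denominator in (6) is $(q^2/s)(1+O((z+1)/q))$. Hence
$$G_s(z)-F_s^{\pi_*}(z)=\frac{bs}{q^2}\left[z^2-s\nu+O(z+1)\right].$$

Let $j\le i$ and $S_i\le3\sqrt q$. By the mean value theorem,
$$P_j-W_j=\lambda_j(P_{j-1}-W_{j-1})+G_{s_j}(P_{j-1})-F^{\pi_*}_{s_j}(P_{j-1}),$$
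with $\lambda_j=1-O(s_j/q^2)$. Any product of consecutive $\lambda_j$ is $1-O(q^{-3/2})$. Moreover, $P_{j-1}^2=S_{j-1}^2+O(1)$ and $\sum_{j\le i}s_jS_{j-1}^2=S_i^3/3+O(S_i^2)$. Solving the recursion gives
$$P_i-W_i=\frac b{q^2}\Big[\frac{S_i^3}3-\nu\sum_{j\le i}s_j^2+O(S_i^2+S_i)\Big]. \tag{11}$$
Choose $C_1$ large compared with the constants above. Then choose $q_0$ so that, in addition, $\sqrt{3q}+C_1+1\le3\sqrt q$ for $q\ge q_0$.

(a) Let $n$ be the first index with $S_n>\sqrt{3\nu}+C_1$, if there is one. Then $S_n\le3\sqrt q$, $S_n^2-3\nu\ge C_1S_n$ and $\sum_{j\le n}s_j^2\le S_n$. By (11), agent $n$ gains. By (10), $H_s(P_n)>0$ for all $s\le1$. Lemma 3 covers the later agents.

(b) If $1\le i<\sqrt{3\nu}-C_1$, then $3\nu-i^2\ge C_1i$, so (11) is negative. By (a), every loser has $i\le3\sqrt q$, and (11) bounds her loss by $O(bi/q)$. These bounds sum to $O(b)$. ∎

For strong noise, the relevant parameter involves the prediction variance $p_1$ of agent 1, who runs an ordinary Kalman filter under PP. Set
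$$\eta=\log\frac{\Sigma}{p_1},\qquad \Lambda=\frac{\log K}{\eta}=\frac{\log(\Sigma/q)}{\log(\Sigma/p_1)}.$$
By (2), $e^\eta=1+(K-1)\alpha_1$, so concavity of the logarithm gives $\eta\ge\alpha_1\log K$. Since $p_1>q$,
$$1<\Lambda\le1/\alpha_1<1+s_1/q. \tag{12}$$

**Lemma 6.** *Let all $s_j=1$. Then $\ell\ge\min\{m,\log_2\Lambda\}-2$. If $q<q_0$, then also $\ell\le\log_2\Lambda+O(1)$ and $U_\ell=O(1)$.*

*Proof.* The sequences $P_i$ and $U_i$ do not depend on $m$, so we extend them to all $i$. Put $V_i=\Sigma-U_i$, so that $V_{i+1}=V_i^2/(V_i+1)$. The equivalent noise variances of the memoryless chain are $\bar r_i=\Sigma U_i/V_i$. They satisfy
$$\bar r_1=1,\qquad \bar r_{i+1}=h(\bar r_i),\qquad h(r)=r+(1+r/\Sigma)^2.$$
Since $p_i<\Sigma$, we have $r_{i+1}\ge h(r_i)$ and $r_i\ge\bar r_i$. By (2),
$$R_i:=\frac{r_i}{\bar r_i}\cdot\frac{\Sigma}{p_i}=K\,\frac{P_i/(\Sigma-P_i)}{U_i/(\Sigma-U_i)}. \tag{13}$$

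*Lower bound.* Since $R_i\ge1$ and $r_i\le R_i\bar r_i$,
$$r_{i+1}=r_i+(1+R_i\bar r_i/\Sigma)^2\le R_i^2\,\bar r_{i+1}.$$
Thus $R_1=e^\eta$ and $R_{i+1}\le e^\eta R_i^2$, which give $\log R_i\le(2^i-1)\eta$.

It suffices to show that agent $i$ loses whenever $1\le i<m$ and $2^{i+1}\le\Lambda$. For such $i$, we have $R_i<\gamma:=\sqrt K$. Then (13) gives $P_i<\Sigma U_i/(U_i+\gamma V_i)$, and so
$$U_i-P_i>\frac{(\gamma-1)U_iV_i}{\gamma\Sigma}.$$

Next, $\Lambda\ge4$ implies $e^\eta\le c:=K^{1/4}$. Hence
$$\frac1{p_1}=\frac1{\alpha_1}-1\ge\frac{c^4-1}{c-1}-1=c+c^2+c^3,$$
and $1/\Sigma=e^{-\eta}/p_1>1+\gamma$. Since $V_1=\Sigma U_1$, we also have $V_m\le V_i^2\le V_1V_i\le\Sigma U_iV_i$. By (4),
$$U_i-W_i\le(\gamma^2-1)\Sigma U_iV_i<\frac{(\gamma-1)U_iV_i}{\gamma\Sigma}.$$
Therefore $W_i>P_i$.

*Upper bound.* Let $q<q_0$. By (4) and Theorem 1, $P_i\ge U_i$ for some $i\ge1$ implies $\ell<i$. Fix an absolute integer $n_0\ge2$ with
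$$(1+1/q_0)^{n_0-2}>2n_0(q_0+n_0).$$

Suppose first that $\Sigma\ge2n_0$. We have $r_i\alpha_i^2=P_i\alpha_i\le v(P_i)\le q$, so $r_{i+1}\ge(1+1/q)r_i$. Thus $r_{n_0}>2n_0(q_0+n_0)/q$. If $P_{n_0}\le n_0$, then $v(P_{n_0})\ge q/2$, and (2) contradicts this bound. So $P_{n_0}>n_0>U_{n_0}$, and $U_\ell<\ell<n_0$.

Suppose now that $\Sigma<2n_0$, so that $U_\ell<2n_0$. Let $\epsilon_i=\log(r_i/\bar r_i)\ge0$. The logarithm of a polynomial with positive coefficients is convex in the logarithm of its argument. Applied to $r_2=1+(1+e^\eta/\Sigma)^2$, the tangent bound at $\eta=0$ gives $\epsilon_2\ge\eta/(1+\Sigma)$. Applied to $h$, it gives
$$\frac{\epsilon_{i+1}}{\epsilon_i}\ge\frac{\bar r_i\,h'(\bar r_i)}{\bar r_{i+1}}=\frac{U_i}{U_{i+1}}\cdot\frac{V_i+2}{V_i+1},\qquad i\ge2.$$
With $d=U_{i+1}-U_i\in(0,1)$, the last factor is $2-d\ge2^{1-d}$. Multiplying these bounds and using $U_2/U_i\ge U_1/\Sigma=1/(1+\Sigma)$, we get
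$$\epsilon_i\ge\frac{2^{\,i-2-\Sigma}}{(1+\Sigma)^2}\,\eta.$$
So $\epsilon_i\ge\Lambda\eta=\log K$ for some $i\le\log_2\Lambda+O(1)$. For this $i$ we have $R_i\ge K$, and (13) gives $P_i\ge U_i$. ∎

The two regimes combine into our main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $0<|a|<1$, $q>0$ and $s_1=\dots=s_m=s>0$, and put*
$$N=\min\left\{\frac{m}{1+a^2ms/q},\ \frac qs\right\}.$$
*Then*
$$\Big|\,\ell-\sqrt{3N}-\min\{m,\log_2\Lambda\}\Big|\le C,\qquad\quad \sum_{i=1}^m(W_i-P_i)_+\le C\,a^2s. \tag{14}$$
*In particular,*
$$\ell\le\sqrt{3\min\{m,\,q/s\}}+\log_2(1+s/q)+C.$$

*Proof.* Normalize $s=1$. If $q<q_0$, then $\sqrt{3N}=O(1)$, and the count follows from Lemma 6 and $\ell<m$. By (9), the total loss is at most $bU_\ell=O(b)$.

Let $q\ge q_0$. Lemma 5 bounds the total loss, and (12) gives $0<\log_2\Lambda<1$. Agent $\ell$ loses and agent $\ell+1\le m$ does not, so Lemma 5 also gives $\ell=\sqrt{3\nu}+O(1)$.

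It remains to compare $\nu$ with $N$. The function $\phi(z)=qz/(q+bz)$ is increasing and 1-Lipschitz on $[0,\infty)$. It satisfies $\nu=\phi(W_m)$ and $N=\phi(\min\{m,\Sigma\})\le q$. By (3),
$$m-W_m=\sum_{j=1}^m\frac{W_j-W_{j-1}}{\pi_*-W_{j-1}}\le\frac{W_m}{\pi_*-W_m}=\frac{\nu}{q-\nu}.$$
Consequently,
$$0\le N-\nu\le\min\Big\{q-\nu,\ \frac\nu{q-\nu}\Big\}\le\sqrt\nu,$$
and so $0\le\sqrt N-\sqrt\nu\le1/2$. This proves (14). The last assertion follows from (12). ∎

For weak noise, the square-root bound extends to unequal links, and the leading term of each agent's gain can be computed exactly.

**Theorem 4.** *Let the link variances be arbitrary, and put $\bar s=\max_js_j$.*

*(a) If $\bar s\le q/q_0$, every loser satisfies $S_i\le\sqrt{3\bar s\min\{S_m,q\}}+C_1\bar s$.*

*(b) If $q\to\infty$ with $a$, $m$ and the $s_j$ fixed, then*
$$\frac{q^2}{a^2}(P_i-W_i)\to\sum_{j\le i}s_j\left(S_{j-1}^2+3s_jS_{j-1}+s_j^2-s_jS_m\right). \tag{15}$$
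*When all $s_j=s$, this limit equals $\frac13s^3\,i\,(i^2+3i-1-3m)$.*

*Proof.* Part (a) is Lemma 5(a), rescaled.

For (b), we have $p/q,\,v/q,\,\pi_*/q\to1$ and $f,g\to s$, uniformly for bounded $z$. Hence $P_j,W_j\to S_j$. By (6) and (8),
$$\frac{q^2}{b}(g-f)\to s\,(z^2+3sz+s^2-sS_m),$$
again uniformly for bounded $z$. Insert this in the recursion preceding (11), where $\lambda_j\to1$. ∎

### E. What the Other Agents Gain

The total loss in (14) vanishes with $s$. The gains do not, provided that the chain has length of order $1/s$. Define the strictly increasing function
$$\Theta(z)=\int_0^z\Big(1-\frac{b\,u^2}{(q+bu)^2}\Big)\,du,\qquad 0\le z\le\Sigma.$$
Direct integration gives
$$\tau_c:=\Theta(\Sigma)=\frac{2q}{b^2}\,(\log K-b).$$

**Theorem 5.** *Fix $a$ and $q$. Let all $s_j=s\to0$, and let $i\le m$ vary so that $is\to\tau\in[0,\infty)$. Then*
$$W_i\to\min\{\tau,\Sigma\},\qquad P_i\to\Theta^{-1}(\min\{\tau,\tau_c\}).$$

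*Proof.* Fix $\varepsilon\in(0,\Sigma)$. In this proof, constants may depend on $a$, $q$ and $\varepsilon$.

For $j\le i$, we have $\pi_*-W_j\ge q+bW_i-W_i=v(W_i)$. So if $W_i\le\Sigma-\varepsilon$, then (3) gives $W_i=is(1+O(s))$. Since $W_i<\min\{is,\Sigma\}$ and $\varepsilon$ is arbitrary, the first limit follows.

Since $z\le p(z)$, (5) gives $g\le Ks$. For $z\le\Sigma-\varepsilon$, it then gives $s/g=\Theta'(z)+O(s)$, so
$$\Theta(G_s(z))-\Theta(z)=s+O(s^2).$$
Thus $\Theta(P_j)=js(1+O(s))$ up to the first index at which $P_j>\Sigma-\varepsilon$. From there on, $P_j$ stays in $(\Sigma-\varepsilon,\Sigma)$. Letting $\varepsilon\to0$ proves the second limit. ∎

Since $\Theta(z)<z$ for $z>0$, the limiting gain is positive for every $\tau\in(0,\Sigma)$. In this limit, the PP chain becomes uninformative after $\tau_c/s$ agents, and the WoM chain after $\Sigma/s$. As $|a|\to1$, the first depth grows like $2(q/s)\log K$, whereas the second equals $(q/s)K$.

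**Remark 2.** *Our results concern the estimates that agents produce after using their observations. In terms of prediction variance, agent $i$ is worse off under WoM exactly when $P_i<W_m$. If $s\to0$ and $ms\to\tau\in(0,\Sigma)$, Theorem 5 shows that the fraction of such agents tends to $\Theta(\tau)/\tau$.*

## IV. Numerical Examples

### A. Setting

All values below follow from the deterministic formulas of Section III, and no trajectories are simulated. The first example uses the parameters of [2], namely $a=0.95$ and $q=s=1$.

### B. Results

**Table I.** Steady-state posterior variances.

| Agent $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| PP, $P_i$ | 0.608 | 1.409 | 2.486 | 3.930 |
| WoM with $m=3$, $W_i$ | 0.737 | 1.410 | 1.991 | – |
| WoM with $m\to\infty$, $U_i$ | 0.911 | 1.814 | 2.709 | 3.592 |

Since $P_4>U_4$, at most three agents lose at these parameters, however long the chain is. Their total loss is below $0.94$.

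For $m=3$, agent 2 loses by about $0.001$, although the 1000-step simulation in [2, Table III] shows her gaining. The pair $(i,m)=(2,3)$ also lies exactly on the small-noise boundary $i^2+3i=3m+1$.

For equal and sufficiently weak noises, Theorem 4(b) gives $\ell=4$, $15$ and $53$ for $m=10$, $100$ and $1000$. The corresponding values of $\sqrt{3m}$ are $5.5$, $17.3$ and $54.8$.

The single dividing line of Theorem 1 can fail for unequal links. Take $m=15$, $s_1=\dots=s_{13}=1$, $s_{14}=13$ and $s_{15}=42$. For $i=12,13,14$, the limit (15) equals $-100$, $13$ and $-494$. So for large $q$, agent 13 gains while both of her neighbors lose.

### C. Discussion

The square root has an intuitive explanation. WoM gives an agent a worse prior, but it also makes her predecessors react more strongly to their observations. For weak equal noises, in units of $a^2s^3/q^2$, the first effect costs agent $i$ about $i^2(m-i)$. The second returns about $2\sum_{j<i}j(m-j)$. The terms of order $mi^2$ cancel. What remains is approximately $i^3/3-mi$, which changes sign at $i=\sqrt{3m}$.

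## V. Conclusions

We compared the WoM and PP setups agent by agent, for a scalar stable state. With equal link noises, the losers form an initial segment whose length is given by (14). Each of them loses less than one position, and their total loss is at most a constant times the noise variance of one link.

We have not optimized the constants in (14). Remark 1 shows that the best constant for the total loss is at least 2, and we do not know whether it equals 2. For unequal links, it remains open which patterns of winners and losers can occur.
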